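# Generative Drifting is Blind to the Typical Set: Dimension Lower Bounds for Bandwidth Annealing

Claude

*Autonomous unpublished manuscript*

## Abstract

Turan, Dufour and Ovsjanikov (2026) showed that, near a locally homogeneous target, bandwidth annealing lets Gaussian drifting remove errors of frequency at most $K$ in time $O(\log K)$, independently of the dimension. We prove that this guarantee cannot be extended even to the target $\mathcal N(0,I_d)$. The hard initialization mixes the target with a slightly wider Gaussian. In the exact linearization, the best of all bandwidth schedules needs time $\Theta(\sqrt d)$ to halve this error, although its frequency is $O(1)$. For the nonlinear dynamics we prove a bound of order $\sqrt d/\log d$ when bandwidths lie between $d^{-1/2}\log d$ and a constant. When they lie in a fixed compact range, a constant error in the variance of every coordinate survives for time $\exp(cd/\log d)$. The gradient flow of the smoothed KL divergence, which drifting is meant to approximate, halves that error in constant time.

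## 1 Introduction

Drifting (Deng et al., 2026) trains a one-step generator by moving its samples along a kernel mean-shift field. Turan et al. (2026) wrote the Gaussian version of this field as a difference of smoothed scores and linearized it around a locally constant density. They obtained a damping rate $\sigma^2K^2e^{-\sigma^2K^2/2}$ at frequency $K$ and bandwidth $\sigma$. Each frequency is then damped at a constant rate by some bandwidth, which motivates their annealing schedule. They also identified drifting as an approximate Wasserstein gradient flow.

Three questions determine how far these results reach:

1. *Annealing.* Does some schedule give dimension-free convergence for a simple inhomogeneous target?
2. *Nonlinearity.* Does the answer persist for perturbations of constant size?
3. *Variational structure.* Does drifting inherit the speed of the gradient flow?

All three depend on where the drift collects its information. For a standard Gaussian target, the kernel-weighted data at a typical sample, with $|x|^2\approx d$, concentrate on the shell

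$$|y|^2\approx(1-b)d,\qquad b=\frac{\sigma^2}{(1+\sigma^2)^2}.\tag{1}$$

If $b\gg d^{-1/2}$, this shell misses the typical set. If $b\lesssim d^{-1/2}$, even a pure variance error relaxes slowly, at rate about $2b$. The main work is to show that neither switching between bandwidths nor nonlinear feedback escapes this tradeoff.

Our contributions are:

1. **A sharp bound over all schedules** (§4.1). In the linearized dynamics, the optimal halving time of an explicit low-frequency perturbation is $\Theta(\sqrt d)$.
2. **Nonlinear lower bounds** (§4.2–4.3). The obstruction persists at constant amplitude, and becomes nearly exponential in $d$ for bandwidths in a fixed range.
3. **Separation from the gradient flow** (§5). The true gradient flow has the same radial linearized eigenvalues, but converges at a dimension-free rate.

## 2 Background

**Drifting dynamics.** Write $q_\sigma=q*\mathcal N(0,\sigma^2I)$. The Gaussian drift is $V^{(\sigma)}_{p,q}=\sigma^2\nabla\log(p_\sigma/q_\sigma)$.

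A *schedule* is a measurable family $(w_t)$ of probability measures on bandwidths. On bounded time intervals it is supported in a compact subset of $(0,\infty)$, which may depend on $d$. We write $\langle\cdot\rangle_t$ for the average over $\sigma\sim w_t$. The dynamics are

$$\dot x_t=V_t(x_t),\qquad V_t=\langle V^{(\sigma)}_{p,q_t}\rangle_t,\qquad x_t\sim q_t.\tag{2}$$

This covers annealing, non-monotone schedules and multi-scale averages. It also covers adaptive choices, since (2) is deterministic. As in Turan et al., one unit of time corresponds to one update $x\leftarrow x+V(x)$. By a solution we mean a rotation-invariant one. These exist for all time (Appendix A.1), and our bounds hold for each of them.

**The hard instance.** Throughout, $p=\mathcal N(0,I_d)$, $Z\sim p$, and

$$q^{u,\eta}=(1-\eta)\,p+\eta\,\mathcal N(0,(1+u)I_d).$$

Let $G_u$ be the density of the second component relative to $p$. The norm $\|\cdot\|$ is that of $L^2(p)$. Positive constants $c,C$ never depend on $d$ or on the particular schedule, and $d$ is always sufficiently large.

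## 3 Drifting Reads the Wrong Shell

Set $\rho=1/(1+\sigma^2)$ and $\varepsilon=1-\rho$, so that $b=\rho\varepsilon=\sigma^2\rho^2$. Define

$$K_\sigma f(x)=\mathbb E f(\rho x+\sqrt\varepsilon Z),\qquad L=\Delta-x\cdot\nabla .$$

If $q\propto fp$, Bayes' rule gives $q_\sigma/p_\sigma\propto K_\sigma f$. Since $\rho^2+\varepsilon=1-b$, this explains (1). With $g=\log K_\sigma f_t$, equation (2) becomes

$$V_t=-\langle\sigma^2\nabla g\rangle_t,\qquad(\partial_t+V_t\cdot\nabla)\log f_t=\langle\sigma^2Lg\rangle_t .\tag{3}$$

Writing $f=1+h$ and linearizing, with no homogeneity approximation, gives

$$\partial_th=\langle A_\sigma\rangle_th,\qquad A_\sigma=\sigma^2LK_\sigma .\tag{4}$$

Put $a=d/2$, $s=|x|^2/2$ and $(a)_k=a(a+1)\cdots(a+k-1)$. The Laguerre polynomials $\ell_k=\sum_j\binom kj(-s)^j/(a)_j$ form an orthogonal basis of the radial functions in $L^2(p)$, with $\|\ell_k\|^2=k!/(a)_k$ (Szegő, 1975).

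**Proposition 3.1 (Core identity).** *Represent $h=\sum c_k\ell_k$ by $H(\xi)=\sum c_k\xi^k$. The operator $A_\sigma$ is bounded on radial $L^2(p)$, locally uniformly in $\sigma$, and acts by*

$$A_\sigma H(\xi)=-2b\,\xi\,H'(\rho^2\xi+b).\tag{5}$$

*Proof.* See Appendix A.2.

The operator is triangular, with dimension-free eigenvalues $-2k\sigma^2\rho^{2k}$. For small $\sigma$ these have the same form as the homogeneous rates. The slowdown comes from the shift by $b$, which leaves the eigenvalues unchanged.

## 4 Lower Bounds from the Identity

### 4.1 Can Any Schedule Help?

Take $u=d^{-1/2}$ and $h_0=G_u-1$, the direction in which $q^{u,\eta}$ leaves $p$. This is a low-frequency perturbation: $\|\nabla h_0\|\le3\|h_0\|$, and $\|h_0\|^2\to e^{1/2}-1$ (Appendix A.2).

**Theorem 4.1 (The optimal time is $\Theta(\sqrt d)$).** *There are absolute constants $c,C$ such that the solution of (4) started at $h_0$ satisfies the following.*

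*(i) For every schedule, $\|h_t\|\ge\frac34\|h_0\|$ for all $t\le c\sqrt d$.*

*(ii) For the constant bandwidth $\sigma=d^{-1/4}$, $\ \|h_t\|\le e^{-t/(4\sqrt d)}\|h_0\|+Ce^{-\sqrt d/3}$.*

*Proof.* See Appendix B.

### 4.2 The Obstruction at Constant Amplitude

The next result concerns the full equation. Its bandwidth range includes the choice $d^{-1/4}$.

**Theorem 4.2 (Nonlinear annealing bound).** *There is an absolute $\eta>0$ with the following property. For each $\sigma_+>0$ there is $c>0$ such that, for $q_0=q^{d^{-1/2},\eta}$ and every schedule supported in $[d^{-1/2}\log d,\ \sigma_+]$,*

$$\mathrm{TV}(q_t,p)\ge\eta/4\qquad\text{for all }t\le c\sqrt d/\log d .$$

*Proof.* See Appendix C.

### 4.3 Bandwidths of Constant Order

The homogeneous analysis recommends stopping the annealing at $\sigma_{\min}=\sqrt2/K$, which is a constant for our perturbation. This is far more costly.

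**Theorem 4.3 (Stalling).** *Fix $0<\sigma_-\le\sigma_+$. There are $u_0,c>0$ such that the following holds. Let $d^{-1/2}\le u\le u_0$, $0<\eta\le1-e^{-cud}$ and $q_0=q^{u,\eta}$. For every schedule supported in $[\sigma_-,\sigma_+]$,*

$$\mathrm{TV}(q_t,q_0)\le e^{-cud}\qquad\text{for all }t\le\exp(cud/\log d).$$

*Proof.* See Appendix D.

For $u=d^{-1/2}$, the low-frequency perturbation above is frozen for time $\exp(c\sqrt d/\log d)$. For $u=u_0$ and $\eta=1/2$, the per-coordinate variance $v(q_t)=\mathbb E_{q_t}|x|^2/d$ stays above $1+u_0/3$ for time $\exp(cd/\log d)$.

*Remark 4.4 (Correct samples cause the stall).* For $\eta=1$ there is a Gaussian solution, with

$$\dot v=-\Big\langle \frac{2\varepsilon v}{v+\sigma^2}\Big\rangle_t(v-1).$$

It converges at a dimension-free rate. Replacing a fraction $e^{-cud}$ of its initial mass by the target itself freezes it.

## 5 From Lower Bounds to a Remedy

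The Wasserstein gradient flow of $\sigma^2\mathrm{KL}(q_\sigma\|p_\sigma)$ has velocity $\widetilde V(x)=\mathbb E\,V^{(\sigma)}_{p,q}(x+\sigma Z)$ (Turan et al., 2026; Gretton et al., 2026). The added noise cancels the shift in (5). The linearization becomes $H\mapsto-2b\xi H'(\rho^2\xi)$, which is diagonal and has the same eigenvalues. The following short computation gives a nonlinear comparison.

**Proposition 5.1 (Dimension-free gradient flow).** *If $q_0=q^{u,\eta}$ is transported by $\widetilde V$, then*

$$\mathrm{KL}\big((q_t)_\sigma\|p_\sigma\big)\le\frac{\mathrm{KL}(q_0\|p)}{2\sigma^2t}.$$

*In particular, $|v(q_t)-1|\le Cu/\sqrt t$ for $\sigma=1$, $u\le1$ and $t\ge1$.*

*Proof.* See Appendix E.

With the same target, bandwidth and initialization $q^{u_0,1/2}$, halving the variance error takes the gradient flow time $O(1)$. It takes drifting at least $\exp(cd/\log d)$.

## 6 Related Work

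**Rates for drifting.** The closest lower bounds are those of Stéphanovitch and Aamari (2026). They prove nonlinear logarithmic and polynomial obstructions for fixed Gaussian and Laplacian kernels on the torus, using fine-scale features of the target. Our obstruction occurs at low frequency, for a Gaussian target, and survives optimization over schedules. Their positive results use scale-normalized fields and, on $\mathbb R^d$, Ornstein–Uhlenbeck smoothing, so they concern dynamics outside (2). Brown et al. (2026) study momentum under local homogeneity.

**Where the score is evaluated.** The score-difference identity also appears in Weber (2023) and Lai et al. (2026). Gretton et al. (2026) distinguish this field from the smoothed-KL gradient. Wang (2026) compares evaluation at clean and noisy samples, and proves dimension-dependent bounds on finite-batch signal-to-noise ratios at a fixed Gaussian state. Our bounds follow the evolving law and hold with infinite batches. Thin-shell geometry also underlies the query lower bounds for diffusion sampling of Xun and Price (2026).

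**Techniques.** That eigenvalues can mispredict non-normal dynamics is classical (Trefethen et al., 1993). Appendix C uses shrinking domains of analyticity, an idea from the abstract Cauchy–Kovalevskaya theorem (Nirenberg, 1972). A controlled loss of analyticity is also central to Mouhot and Villani (2011), whose methods Turan et al. suggested applying to drifting.

## 7 Conclusion

For a high-dimensional Gaussian target, the bandwidths that act quickly do not see the typical set. Annealing cannot remove the resulting $\sqrt d$ cost in the linearized dynamics, and the cost persists nonlinearly up to a logarithm in the range we treat. Evaluating the drift at noisy samples removes the obstruction.

## 8 Limitations and Future Work

**Range of bandwidths.** Only the linearized theorem covers every schedule. Extending Theorem 4.2 to all bandwidths remains open. The matching upper bound is linearized and concerns our particular perturbation.

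**Other algorithms.** We treat Gaussian kernels and population dynamics with the time normalization (2). Multiplying the drift by a constant divides all times by that constant. Laplacian kernels, momentum and parametric generators are not covered.

## References

- D. Brown, Y. Huang, S.-H. Wang, B. Wang. Second order drifting models. arXiv:2608.07924, 2026.
- M. Deng et al. Generative modeling via drifting. 2026.
- A. Gretton et al. On the Wasserstein gradient flow interpretation of drifting models. arXiv:2605.05118, 2026.
- C.-H. Lai et al. A unified view of score-based and drifting models. arXiv:2603.07514, 2026.
- M. Ledoux. *The Concentration of Measure Phenomenon*. AMS, 2001.
- C. Mouhot, C. Villani. On Landau damping. *Acta Math.* 207, 2011.
- L. Nirenberg. An abstract form of the nonlinear Cauchy–Kowalewski theorem. *J. Differential Geom.* 6, 1972.
- A. Stéphanovitch, E. Aamari. Convergence rates for generative drifting flows: fixed-scale obstructions and multihead acceleration. arXiv:2609.15193, 2026.
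- G. Szegő. *Orthogonal Polynomials*, 4th ed. AMS, 1975.
- L. N. Trefethen, A. E. Trefethen, S. C. Reddy, T. A. Driscoll. Hydrodynamic stability without eigenvalues. *Science* 261, 1993.
- E. Turan, N. Dufour, M. Ovsjanikov. Generative drifting is secretly score matching: a spectral and variational perspective. arXiv:2603.09936, 2026.
- R. Wang. Stein-Bregman transport. arXiv:2612.18959, 2026.
- R. M. Weber. The score-difference flow for implicit generative modeling. *TMLR*, 2023.
- Z. Xun, E. Price. Query lower bounds for diffusion sampling. arXiv:2604.10857, 2026.

## A Preliminary Results

### A.1 Existence

Let $M$ be a median of $|y|$ under $q$, and let $\pi_x\propto e^{-|x-y|^2/2\sigma^2}q(dy)$. Jensen's inequality applied to $e^{|x-y|^2/2\sigma^2}$ gives

$$\mathbb E_{\pi_x}|x-y|^2\le(|x|+M)^2+2\sigma^2\log2 .$$

Hence $V$ grows at most linearly in $|x|+M$, and $\nabla V$ at most quadratically. Radial flows preserve the order of radii, so they transport $M$, which therefore grows at most exponentially.

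Freeze $q$ in the velocity on time intervals of length $1/n$. The resulting flows are locally bounded and equicontinuous. The velocity depends continuously on $q$, from weak to locally uniform convergence, so a subsequential limit solves (2). The same argument applies to $\widetilde V$.

### A.2 Proof of Proposition 3.1

Under $\mathcal N(0,vI)$ we have $\mathbb Es^j=(a)_jv^j$. Thus $H(\xi)=\mathbb Eh(\sqrt{1-\xi}\,Z)$ for polynomials $h$.

The kernel $K_\sigma$ sends variance $v$ to $\rho^2v+\varepsilon$, so it acts by $H\mapsto H(\rho^2\xi+b)$. On radial functions $L=2s\partial_s^2+2(a-s)\partial_s$. Checking on $s^j$ shows that it acts by $-2\xi\partial_\xi$. This proves (5). Convolution with $\mathcal N(0,\sigma^2I)$ acts by $H\mapsto H(\xi-\sigma^2)$, which gives the cancellation stated in §5.

The weights $k!/(a)_k$ are at most one and decay polynomially in $k$. So $\|h\|$ controls $H'$ on $|\xi|\le\rho=\rho^2+b$. It therefore controls the supremum of (5) on the unit disc, which in turn bounds $\|A_\sigma h\|$. ∎

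Since $\int\ell_kG_u\,dp=(-u)^k$, the function $G_u$ corresponds to $(1+u\xi)^{-a}$. For $u=d^{-1/2}$, its $k$th component has squared norm $u^{2k}(a)_k/k!\le2^{-k}$, with equality at $k=1$. Hence

$$\|\nabla h_0\|^2\le\sum_k 2k\,2^{-k}=4,\qquad\tfrac12\le\|h_0\|^2=(1-u^2)^{-a}-1\to e^{1/2}-1 .$$

### A.3 Screening of Outer Mass

Let $Y=\rho x+\sqrt\varepsilon Z$ and $\mu\ge(\rho^2|x|^2+\varepsilon d)^{1/2}$. Gaussian concentration (Ledoux, 2001) gives

$$\mathbb P(|Y|\ge\mu+y)\le e^{-y^2/2\varepsilon}\qquad(y\ge0).\tag{6}$$

The integral defining $K_\sigma F$ extends holomorphically to $\mathbb C^d$. Taking the modulus of the Gaussian kernel gives

$$|K_\sigma F(x+iy)|\le e^{\rho^2|y|^2/2\varepsilon}\,K_\sigma|F|(x).\tag{7}$$

**Lemma A.1.** *Let $\sigma\ge d^{-1/2}$, $\sqrt d/2\le R\le R'\le2\sqrt d$, $|x|\le R'$ and $\mu\le R$, with $\mu$ as above. Put $\Delta_0=\max(|R-\sqrt d|,|R'-\sqrt d|)$. For every radial $F\ge0$,*

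$$K_\sigma(F\mathbf 1_{|y|>R})(x)\le Cd^2\exp\Big(-\frac{(R-\mu)^2}{2\varepsilon}+3\Delta_0^2\Big)\int F\,dp .$$

*Proof.* Let $\chi$ be the density of $|Z|$, and write the density of $|Y|$ as $k\chi$. It suffices to bound $\sup_{r\ge R}k(r)$.

By Bayes' rule, $k(r)$ is proportional to the average of $e^{-|r\omega-x|^2/2\sigma^2}$ over unit vectors $\omega$. It decreases for $r\ge|x|$, so the supremum is attained at some $r_*\in[R,R']$. Also $|(\log k)'|\le(r+|x|)/\sigma^2\le d^2$ for $r\le3\sqrt d$.

We have $\chi(\sqrt d)\ge c$, $(\log\chi)'(\sqrt d)=-d^{-1/2}$, and $(\log\chi)''\ge-5$ for $r\ge\sqrt d/2$. Thus $k\chi\ge c\,k(r_*)e^{-3\Delta_0^2}$ on $[r_*,r_*+d^{-2}]$. Integrate over this interval and compare with (6). ∎

## B Proof of Theorem 4.1

Constants are stationary, so we may start from $H_0=(1+u\xi)^{-a}$.

### B.1 Lower Bound

We use the elementary column estimate: if $\dot y=My$ and $\omega_n(t)>0$, then

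$$\frac d{dt}\sum_n\omega_n|y_n|\le\sum_n|y_n|\Big(\dot\omega_n+M_{nn}\omega_n+\sum_{k\ne n}|M_{kn}|\omega_k\Big).\tag{8}$$

Bounds on the bracket are preserved by averaging over $\sigma$.

In the variable $z=1-2\xi$, the coefficients of $H_0$ are nonnegative and sum to one. Its partial sums converge uniformly on $|\xi|\le1$. We apply the estimates below to these polynomials and pass to the limit by Proposition 3.1.

Split $H=S+P$, where $S(0)=H_0$, $P(0)=0$, and

$$\partial_tS=\langle\mathbf 1_{\sigma\le2}A_\sigma\rangle_tS,\qquad\partial_tP=\langle A_\sigma\rangle_tP+\langle\mathbf 1_{\sigma>2}A_\sigma\rangle_tS .$$

**Step 1: Small bandwidths.** Write $S=\sum S_nz^n$. The substitution in (5) is $z\mapsto\rho^2z+\varepsilon^2$, so

$$A_\sigma z^n=2\sigma^2\sum_{k=1}^nk\binom nk\rho^{2k}\varepsilon^{2(n-k)}(z^{k-1}-z^k).$$

Let $N_1=\sum|S_n|$ and $N_2=\sum|S_n|(4/5)^n$. For $\sigma\le2$ we have $\varepsilon\le4/5$ and $b\le\varepsilon\le5b$.

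For $N_2$, the bracket in (8), divided by its weight, is at most

$$\tfrac92bn\big(\rho^2+\tfrac54\varepsilon^2\big)^{n-1}\le\tfrac92\varepsilon n(1-\varepsilon/5)^{n-1}\le C .$$

Since $N_2(0)\le(1+u/10)^{-a}$, we obtain $N_2\le e^{-\sqrt d/30}$ for $t\le c\sqrt d$.

For $N_1$, the two terms with $k=n$ cancel in (8). Using $\rho^2+\varepsilon^2=1-2b$, the others contribute at most

$$4bn\big[(\rho^2+\varepsilon^2)^{n-1}-\rho^{2(n-1)}\big]\le4b\varepsilon^2n^2(1-2b)^{n-2}\le C/n .$$

Splitting the sum at $n=\sqrt d/30$ gives

$$\dot N_1\le CN_1/\sqrt d+C(5/4)^{\sqrt d/30}N_2\le C(N_1+1)/\sqrt d .$$

So $N_1\le2$ for $t\le c\sqrt d$. Hölder's inequality between $N_1$ and $N_2$ now yields

$$\sum_n|S_n|(1-y)^n\le2e^{-y\sqrt d/30}\qquad(0\le y\le1/5).\tag{9}$$

By (5), the coefficient of $\xi$ in $S$ changes at rate at most $\sup_b4b\sum|S_n|n(1-2b)^{n-1}\le C$.

**Step 2: A norm that no bandwidth increases.** For $P=\sum P_k\xi^k$, set

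$$|P|_t=\sum_{k\ge1}\omega_k|P_k|,\qquad\omega_k=\prod_{i=1}^{k-1}\Big(1+\frac\nu i\Big),\qquad\nu=\frac{\sqrt d}{500}-2t>0 .$$

In $A_\sigma\xi^k=-2bk\xi(\rho^2\xi+b)^{k-1}$, the diagonal coefficient is negative. The absolute values of all coefficients sum to $2bk\rho^{k-1}\le2$. For $k\ge2$, the off-diagonal part of (8) is thus at most

$$2\omega_{k-1}=2\omega_k\frac{k-1}{k-1+\nu}\le2\omega_k\sum_{i=1}^{k-1}\frac1{i+\nu}=-\dot\omega_k .$$

For $k=1$ there is no off-diagonal part. Hence $\frac d{dt}|P|_t\le\sup_{\sigma>2}|A_\sigma S|_t$.

**Step 3: Large bandwidths.** Let $\sigma>2$, so that $b\ge1/(2\sigma^2)$. Evaluating $\sum_j\omega_{j+1}y^j=(1-y)^{-\nu-1}$ at $y=2/\sigma^2$ gives $\omega_{j+1}\le(\sigma^2/2)^je^{8b(\nu+1)}$. Moreover,

$$A_\sigma S=4b\xi\sum_nS_nn(1-2b-2\rho^2\xi)^{n-1}.$$

Using $\rho^2\sigma^2=b$, the bound $bn(1-b)^{n-1}\le C(1-b/2)^n$, and (9), we get

$$|A_\sigma S|_t\le4e^{8b(\nu+1)}\sum_n|S_n|\,bn(1-b)^{n-1}\le Ce^{8b\nu-b\sqrt d/60}\le C .$$

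Therefore $|P_1|\le Ct$.

The coefficient $c_1$ of $H$ starts at $-\sqrt d/2$ and has moved by at most $Ct$. Hence

$$\|h_t\|\ge|c_1|/\sqrt a\ge2^{-1/2}-Ct/\sqrt d .$$

Since $\frac34(e^{1/2}-1)^{1/2}<0.61<2^{-1/2}$, part (i) follows. ∎

### B.2 Upper Bound

Let $\sigma^2=u$ and $\xi_*=\rho/(1+\rho)$, and now put $z=1-\xi/\xi_*$. Then

$$A_\sigma z^n=2\sigma^2n\rho^{2n}(z^{n-1}-z^n).$$

Thus $H_t=\mathbb Ez^{n_t}$, where the pure death chain $n_t$ jumps from $n$ to $n-1$ at rate $2\sigma^2n\rho^{2n}$. Its initial law has generating function $(1+u\xi_*(1-z))^{-a}$. In particular, $|c_k(t)|=\xi_*^{-k}\,\mathbb E\binom{n_t}k$.

The generator sends $\binom nk$ to $-2\sigma^2k\rho^{2n}\binom nk$. For $n\le\sqrt d$ and $k\ge1$, this decay rate is at least $2e^{-2}/\sqrt d\ge1/(4\sqrt d)$.

Since $n_t\le n_0$, the event $n_0>\sqrt d$ contributes to $|c_k(t)|$ at most

$$\xi_*^{-k}2^{-\sqrt d}\,\mathbb E\Big[\binom{n_0}k2^{n_0}\Big]=\frac{2^{-\sqrt d}(2u)^k}{(1-u\xi_*)^{a+k}}\frac{(a)_k}{k!}\le e^{-\sqrt d/3}(3u)^k\frac{(a)_k}{k!}.$$

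The function with these coefficients has norm at most $e^{-\sqrt d/3}(1-9u^2)^{-a/2}\le Ce^{-\sqrt d/3}$. The triangle inequality proves (ii). ∎

## C Proof of Theorem 4.2

Write $f_t=q_t/((1-\eta)p)=1+h_t$ and $T=c\sqrt d/\log d$. We regard radial functions as even functions of $r$, through $x=re_1$, and continue them to complex $r$. The constants $C_0,C_1,\Lambda$ below are absolute. Others may depend on $\sigma_+$.

**Geometry.** Fix $\alpha\in(0,1)$ with $\alpha^2\big(1+(1+\sigma_+^2)^{-1}\big)>1$. Note that $m^2-(\rho^2m^2+\varepsilon d)=\varepsilon((1+\rho)m^2-d)$. So there is a constant $c_1\in(0,1-\alpha]$ such that $\theta=c_1\varepsilon\sqrt d$ satisfies

$$(\rho^2m^2+\varepsilon d)^{1/2}\le m-3\theta\qquad(\alpha\sqrt d\le m\le2\sqrt d).\tag{10}$$

Our bandwidth range gives $\sigma^2/\theta\le C/\sqrt d$, $\ \theta\ge d^{-1/2}$ and $\theta^2/\varepsilon\ge c\log^2d$.

For $t\le T$ and $r\in\mathbb C$, define

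$$m(r)=\max(|\mathrm{Re}\,r|,\alpha\sqrt d),\qquad R_t=\sqrt d+3-t/T,$$

$$D_t(r)=R_t-m(r)-4|\mathrm{Im}\,r|,\qquad\Omega_t=\{D_t\ge0\},$$

$$Q(r)=\sqrt d+4-m(r),\qquad W_t(r)=\exp\Big[-\Big(\frac13-\frac t{6T}\Big)Q(r)\Big].$$

On $\Omega_t$ we have $Q\ge1$. Call $(\sigma,r,\zeta)$ *admissible at time $t$* if $\sigma$ is in our range, $r\in\Omega_t$, and

$$|\zeta-r|\le\delta:=\big(\theta+\min(D_t(r),1)\big)/8 .$$

The inequality $\log(1+u)\ge u/(1+u)$ gives

$$|G_u(r)|\le\exp\Big(\frac{u\,(|\mathrm{Re}\,r|^2-d)}{2(1+u)}\Big).\tag{11}$$

For $u=d^{-1/2}$ and $\eta\le1/2$, it follows that $|h_0|\le C_0\eta W_0$ on $\Omega_0$.

**Step 1: From $h$ to $K_\sigma h$.** Suppose $h_t$ extends to an even holomorphic function near $\Omega_t$, with $|h_t|\le\beta W_t$ on $\Omega_t$. We claim that, for admissible triples,

$$|K_\sigma h_t(\zeta)|\le(C_1\beta+1/d)\,W_t(r).\tag{12}$$

Write $\zeta=\zeta_1+i\zeta_2$, $m=m(r)$, $R=R_t$ and $\mu=m-3\theta+\delta$. By (10), $\mu\ge(\rho^2\zeta_1^2+\varepsilon d)^{1/2}$. We also have

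$$4|\zeta_2|\le R-m-D_t(r)+4\delta,\qquad\theta\le\varepsilon(R-\alpha\sqrt d).$$

Together with the definition of $\delta$, these give

$$4\rho|\zeta_2|\le R-\max(\mu,\alpha\sqrt d),\qquad R-\mu\ge\tfrac78(R-m)+2\theta.\tag{13}$$

Split the integral defining $K_\sigma h_t(\zeta)$ at $|y|=R$.

*Inner part.* With $y_2,\dots,y_d$ fixed, deform the contour from $y_1$ to $y_1+i\tau(y)$, where

$$\tau(y)=\mathrm{sign}(\zeta_2)\min\big(\rho|\zeta_2|,\,(R-|y|)/4\big).$$

The endpoints are fixed, and the Jacobian has modulus at most $2$.

The complex radius $r'$ of $y+i\tau e_1$ satisfies $r'^2=|y|^2-\tau^2+2i\tau y_1$. Hence $|\mathrm{Re}\,r'|\le|y|$ and $|\mathrm{Im}\,r'|\le|\tau|$. By (13), the whole deformation stays in $\Omega_t$.

With $E=(|y|-\mu)_+$, we have $W_t(r')\le e^{1+E}W_t(r)$ and $|\rho\zeta_2-\tau|\le E/4$. So the inner part is at most

$$2\beta W_t(r)\;\mathbb E_{y\sim\mathcal N(\rho\zeta_1e_1,\varepsilon I)}\exp\Big(1+E+\frac{E^2}{32\varepsilon}\Big)\le C_1\beta W_t(r),$$

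where the last step uses (6).

*Outer part.* Here we use only $\int|h_t|\,dp\le3$. Apply (7) and Lemma A.1 with $R'=R+\delta$, for which $3\Delta_0^2\le96+3\theta^2/32$. By (13), the outer part is at most

$$Cd^2e^{-3(R-\mu)^2/8\varepsilon}\le Cd^2\exp\big(-\theta^2/\varepsilon-c_1\sqrt d\,(R-m)\big)\le W_t(r)/d .$$

The last step uses $R-m\ge\max(Q(r)-2,0)$ and $\theta^2/\varepsilon\ge c\log^2d$. This proves (12).

**Step 2: From $K_\sigma h$ to $h$.** Put $\Lambda=14C_0C_1$. Fix $\eta$ so small that $\Lambda\eta\le1/2$ and $3C_0\eta\le1/2$. Assume that, at all times $t'\le t$ and for all admissible triples,

$$|K_\sigma h_{t'}(\zeta)|\le\Lambda\eta W_{t'}(r).\tag{14}$$

Then $g=\log(1+K_\sigma h_{t'})$ is holomorphic and bounded by $2\Lambda\eta W_{t'}(r)$ on each admissible disc. Cauchy's estimates give, on $\Omega_{t'}$,

$$|\sigma^2g'|\le\frac C{\sqrt d},\qquad|\sigma^2Lg|\le\frac{C\eta W_{t'}}{\sqrt d}\Big(Q+\frac1{D_{t'}+d^{-1/2}}\Big).\tag{15}$$

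The first bound also holds in a neighborhood of $\Omega_{t'}$. To check the second, write $Lg=g''+((d-1)/r-r)g'$ and set $r_c=(1-\alpha)\sqrt d/8$.

- For $|r|\ge r_c$, the coefficient of $g'$ is $O(Q)$. We use discs of radius $\delta$, together with $\sigma^2/\delta\le C/\sqrt d$ and $\theta\ge d^{-1/2}$.
- For $|r|<r_c$, we use the disc $|r|\le2r_c$, which lies in $\Omega_{t'}$ and on which $W_{t'}$ is constant. Since $g$ is even, $|g''|+|g'/r|\le C\eta W_{t'}/d$. Here $Q\ge c\sqrt d$, so (15) follows.

Let $r_{t'}$ be the complex characteristic of (3) that ends at $r\in\Omega_t$ at time $t$. Its speed is $O(d^{-1/2})=o(1/T)$. Therefore

$$\frac d{dt'}D_{t'}(r_{t'})\le-\frac1{2T},\qquad\frac d{dt'}\log W_{t'}(r_{t'})\ge\frac{Q(r_{t'})}{12T}.$$

It can thus be followed back to time zero inside the domains, with $D_{t'}(r_{t'})\ge(t-t')/2T$. Along it,

$$\int_0^tWQ\,dt'\le12T\,W_t(r),\qquad\int_0^t\frac{W\,dt'}{D+d^{-1/2}}\le2T\log(1+\sqrt d)\,W_t(r).$$

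Characteristics depend holomorphically on their endpoints. Integrating (3) along them extends $\log f_t$ to an even holomorphic function near $\Omega_t$, with

$$|\log f_t|\le\big(2C_0+CT\log d/\sqrt d\big)\eta W_t\le3C_0\eta W_t$$

if the constant in $T$ is small. Hence $|h_t|\le6C_0\eta W_t$.

**Step 3: Closing the estimate.** By Step 1, the bound (14) then holds at time $t$ with $\Lambda/2$ in place of $\Lambda$. This improved bound also holds at $t=0$. The function $K_\sigma h_t(\zeta)$ is jointly continuous in $(t,\sigma,\zeta)$, and the admissible sets are compact and decrease with $t$. By continuity, (14) holds on all of $[0,T]$.

**Step 4: Total variation.** By (15), a real characteristic ending in $|x|\le\sqrt d$ has moved by $O(1/\log d)$. With $\Phi$ the standard normal distribution function, the central limit theorem gives

$$q_t(|x|\le\sqrt d)\le\frac{1-\eta}2+\eta\,\Phi(-1/\sqrt2)+o(1).$$

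Since $p(|x|\le\sqrt d)\to1/2$ and $\Phi(-1/\sqrt2)<0.24$, the theorem follows. ∎

## D Proof of Theorem 4.3

Constants may now depend on $\sigma_\pm$. We regard radial functions as functions of $s=|x|^2/2$, and set $\|h\|_*=\sup_{s\ge0}e^{-s/d}|h(s)|$.

### D.1 The Linear Propagator

**Lemma D.1.** *For $1\le T\le e^d$, the propagator $U(t,t')$ of (4) on radial functions satisfies $\|U(t,t')\|_*\le(dT)^{C\log d}$ for $0\le t'\le t\le T$.*

*Proof.* We show that $O(\log d)$ applications of the operators $A_\sigma$ lead into a space on which the dynamics are stable.

**Step 1: Smoothing.** Let $\|h\|_\tau=\sup_{k\ge0}\tau^{-k}\|h^{(k)}\|_*$. Define

$$K^{[j]}h(s)=\mathbb Eh(\varepsilon\Gamma_{a+j+N}),\qquad N\sim\mathrm{Poisson}(\rho^2s/\varepsilon),$$

where $\Gamma_\beta$ is a gamma variable of shape $\beta$. The Poisson representation of the noncentral chi-square law gives $K_\sigma=K^{[0]}$. Differentiation and integration by parts give

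$$(K^{[j]}h)'=\frac{\rho^2}\varepsilon\big(K^{[j+1]}-K^{[j]}\big)h=\rho^2K^{[j+1]}h' .$$

Moreover, $K^{[j]}e^{s/d}=(1-\varepsilon/d)^{-a-j}e^{\rho^2s/(d-\varepsilon)}\le2\rho^{-j}e^{\rho s/d}$. The second derivative formula therefore gives

$$|(K_\sigma h)^{(k)}(s)|\le2(\rho\tau)^ke^{\rho s/d}\|h\|_\tau .$$

The first gives the same bound with $\tau=\tau_0:=2/\min\varepsilon$ and $\|h\|_*$ in place of $\|h\|_\tau$. Finally,

$$(Lg)^{(k)}=2sg^{(k+2)}+2(a+k-s)g^{(k+1)}-2kg^{(k)}.$$

With $\kappa=(1+\max\rho)/2<1$, these imply

$$\|A_\sigma h\|_{\tau_0}\le Cd\|h\|_*,\qquad\|A_\sigma h\|_{\kappa\tau}\le Cd\|h\|_\tau\quad(\tau\le\tau_0).\tag{16}$$

**Step 2: Stability.** Let $[h]=\sum_k|c_k|d^{2k}$ for $h=\sum c_k\ell_k$. Since $|\ell_k|\le\sum_j\binom kjs^j/j!\le(1+d)^ke^{s/d}$, we have $\|h\|_*\le[h]$.

In the other direction, $[s^j/j!]\le(a(1+d^2))^j$. Taylor expansion at zero then gives $[h]\le2\|h\|_\tau$ for $\tau\le d^{-4}$.

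By (5), $A_\sigma$ is bounded for $[\cdot]$. The bracket in (8), divided by its weight, equals

$$2bk\rho^{2(k-1)}\big[(1+\sigma^2/d^2)^{k-1}-2\big].$$

This is nonpositive for $k-1\le d^2/(2\sigma_+^2)$. For larger $k$ it is at most $k\rho^{k-1}\le e^{-d}$. Thus $[U(t,t')h]\le e\,[h]$.

**Step 3: Duhamel expansion.** Choose $J=O(\log d)$ with $\tau_0\kappa^{J-1}\le d^{-4}$. Iterate the identity

$$U(t,t')=I+\int_{t'}^tU(t,t_1)\langle A_\sigma\rangle_{t_1}\,dt_1$$

$J$ times. By (16), the term with $j<J$ factors has norm at most $(CdT)^j$. In the remainder, $U$ acts after $J$ factors, so Steps 1 and 2 bound it by $2e(CdT)^J$. ∎

### D.2 The Nonlinear Estimate

Let $b_0$ be the minimum of $b$ on $[\sigma_-,\sigma_+]$. Set

$$u_0=b_0/12,\qquad R_\pm=(1\pm u_0)\sqrt d,\qquad\delta=e^{-u_0ud/10},\qquad T=e^{cud/\log d}.$$

Let $B=\{|x|\le R_-\}$ and $f_t=q_t/((1-\eta)p)=1+h_t$. Let $M$ be the bound of Lemma D.1. For small $c$ we have $Md^3T^3\le\delta^{-1/8}$. By (11), $|h_0|\le\delta$ on $|x|\le R_-+1$.

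**Step 1: The exterior of $B$ is screened.** Let $\mathcal U\subset\mathbb C^d$ be the set of points within distance one of the real ball $|x|\le R_+$. Apply Lemma A.1 with

$$R=R_-,\qquad R'=R_++1,\qquad\mu=(1-b_0/2+3u_0/2)\sqrt d .$$

Then $R-\mu\ge b_0\sqrt d/4$, so the exponent in the lemma is at most $-b_0^2d/96+O(\sqrt d)$. By (7), for every radial $F$ with $\int|F|\,dp\le2e^{cud}$,

$$|K_\sigma(\mathbf 1_{B^c}F)|\le\delta\quad\text{on }\mathcal U.\tag{17}$$

This applies to $F=e^{s/d}$, and to $F=h_t$ at every time.

**Step 2: Reduction to a linear equation on $B$.** Suppose $\sup_B|h_{t'}|\le\delta^{3/4}$ for all $t'\le t$, where $t\le T$. By (7) and (17), $|K_\sigma h_{t'}|\le C\delta^{3/4}$ on $\mathcal U$. Cauchy's estimates give, on $|x|\le R_+$,

$$|V|+|Lg|+|\nabla Lg|\le Cd\,\delta^{3/4},\qquad|\sigma^2Lg-A_\sigma(\mathbf 1_Bh)|\le Cd\,\delta.\tag{18}$$

The second bound uses (17) and $|g-K_\sigma h|\le C\delta^{3/2}$.

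The characteristic ending at $x\in B$ stays within $CdT\delta^{3/4}\le1$ of $x$. Integrate (3) along it. Then replace its position by $x$, and $\log f_t(x)$ by $h_t(x)$. By (18), on $B$,

$$h_t=\int_0^t\langle A_\sigma\rangle_{t'}(\mathbf 1_Bh_{t'})\,dt'+e_t,\qquad|e_t|\le Cd^2T^2\delta.\tag{19}$$

**Step 3: Closing the estimate.** Put $A'_\sigma=A_\sigma-\mathbf 1_BA_\sigma\mathbf 1_{B^c}$. By (17) and Cauchy's estimates, $\|A'_\sigma-A_\sigma\|_*\le Cd\delta$. Duhamel's formula and Grönwall's inequality bound the propagator of $\langle A'_\sigma\rangle_t$ by $Me^{CMd\delta T}\le2M$.

Since $\mathbf 1_BA'_\sigma=\mathbf 1_BA_\sigma\mathbf 1_B$, the restriction of this propagator to $B$ is the propagator of the linear part of (19). On $B$, the norm $\|\cdot\|_*$ is comparable to the supremum norm. Applying Duhamel's formula to $h-e$ gives

$$\sup_B|h_t|\le C(1+MdT)\,d^2T^2\delta\le\tfrac12\delta^{3/4}.$$

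By continuity, the assumption of Step 2, and hence (18), holds up to time $T$.

**Step 4: Total variation.** Integrate (3) once more, now for $|x|\le R_+-1$, and use $|\nabla\log f_0|\le u|x|$. This gives

$$|\log(q_t/q_0)|\le Cd^2T\delta^{3/4}\le\delta^{1/2}$$

on that ball. Its complement has $q_0$-mass at most $e^{-c'd}$, for a constant $c'>0$. Hence $\mathrm{TV}(q_t,q_0)=\int(q_0-q_t)_+\le\delta^{1/2}+e^{-c'd}$. Decreasing $c$ completes the proof. ∎

## E Proof of Proposition 5.1

Let $X\sim q_t$, $Y=X+\sigma Z$ and $\psi=\nabla\log(q_t)_\sigma$. Then $V(y)=-\sigma^2(\psi(y)+\rho y)$. The bounds of Appendix A.1 give Gaussian tails for $q_t$ and polynomial growth of $V$ and $\nabla V$, which justify the following computations.

Along the flow,

$$\frac d{dt}\mathrm{KL}(q_t\|p)=\mathbb E\big[X\cdot\widetilde V(X)-\nabla\!\cdot\widetilde V(X)\big]=\mathbb E\big[X\cdot V(Y)-\nabla\!\cdot V(Y)\big].$$

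Tweedie's formula gives $\mathbb E[X\mid Y]=Y+\sigma^2\psi(Y)$. Integration by parts gives $-\mathbb E\,\nabla\!\cdot V(Y)=\mathbb E\,\psi(Y)\cdot V(Y)$. Therefore

$$\frac d{dt}\mathrm{KL}(q_t\|p)=-\sigma^2(1+\sigma^2)\,\mathbb E|\psi(Y)+\rho Y|^2\le-2\sigma^2\,\mathrm{KL}\big((q_t)_\sigma\|p_\sigma\big).$$

The last step is the Gaussian logarithmic Sobolev inequality (Ledoux, 2001),

$$\mathrm{KL}(\pi\|p_\sigma)\le\tfrac{1+\sigma^2}2\,\mathbb E_\pi|\nabla\log(\pi/p_\sigma)|^2 .$$

The smoothed divergence is nonincreasing along its own gradient flow, so integrating in time proves the first claim.

For the second, convexity gives $\mathrm{KL}(q_0\|p)\le du^2/4$. Gaussians maximize entropy at fixed second moment. So, for $\sigma=1$ and $y=(v(q_t)-1)/2$,

$$\frac d2\big(y-\log(1+y)\big)\le\mathrm{KL}\big((q_t)_1\|p_1\big)\le\frac{du^2}{8t}.$$

For $u\le1\le t$, this gives $|y|\le Cu/\sqrt t$. ∎
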